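# Deterministic Policy Gradients and Structural Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the deterministic policy gradient exists if the environment is also deterministic. We assume smooth dynamics on a compact manifold, smooth rewards and a smooth start density. Existing general guarantees require the discount to outweigh the rate at which trajectories separate. We replace that rate by an *overshoot exponent* τ, which measures how far a backpropagated costate can rise above its values at both ends of a trajectory. The return is $k$ times differentiable whenever $\gamma e^{k\tau}<1$, and its gradient is then the zero-variance limit of the Gaussian policy gradient. The exponent vanishes for every structurally stable closed loop, chaotic or not, and for an open and dense set of closed loops on the circle. In these systems the gradient exists for every $\gamma<1$, although the action-value function may be nowhere differentiable. For invertible closed loops we prove a converse, in which the closed loop is perturbed in arbitrary smooth directions that may vary with time. The return is infinitely differentiable under all such small perturbations, for all smooth tasks, if and only if the closed loop is structurally stable.

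## 1. Introduction

Many algorithms for continuous control improve a deterministic policy by following the action-gradient of a critic. They rest on two theorems of Silver et al. (2014): the deterministic policy gradient exists, and it is the limit of the stochastic policy gradient as exploration vanishes. Both theorems assume a differentiable transition density. A deterministic simulator has no such density.

Without it, the action-value function can be fractal. If trajectories separate at an exponential rate λ, differentiation along trajectories is only guaranteed to converge when $\gamma e^{\lambda}<1$. The available general results on gradients and Lipschitz continuity impose conditions of this kind (Cai et al., 2018; Wang et al., 2023). These exclude even a single unstable equilibrium when γ is close to one. It has also been argued that averaging over start states cannot restore differentiability (Wang et al., 2024, Appendix B).

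In this paper we show that averaging can restore it, and we identify what obstructs this. A costate that grows steadily under backpropagation does no harm. The obstruction is a costate that grows and then shrinks again. We measure this by an exponent τ and prove a deterministic policy gradient theorem for every smooth closed loop with $\gamma e^{\tau}<1$. The theorem assumes neither hyperbolicity nor invertibility. Under the same condition we recover the zero-variance limit and compatible function approximation.

Our main result is a characterisation for invertible closed loops, with parameters allowed to change at every step. The return is smooth under all small perturbations of the closed loop exactly when the closed loop is structurally stable. This property is therefore independent of the discount factor.

## 2. Background

### 2.1. Preliminaries

The state space $\mathcal S$ is a compact $d$-dimensional submanifold of a Euclidean space, without boundary. Smooth means $C^\infty$. The dynamics $s_{t+1}=f(s_t,a_t)$ and the reward $r(s,a)$ are smooth and bounded on $\mathcal S\times\mathbb R^m$, with bounded derivatives. A smooth policy $\mu_\theta$ defines a *closed loop* $F_\theta(s)=f(s,\mu_\theta(s))$ and a reward $r_\theta(s)=r(s,\mu_\theta(s))$.

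More generally, a *family* is any smooth map $(\theta,s)\mapsto F_\theta(s)\in\mathcal S$, with θ in a closed Euclidean ball Θ. A *task* consists of smooth rewards $r_\theta(s)$ and a smooth probability density $p$ for $s_0$.

Exploration noise and incremental learning both change the policy from step to step. We therefore define the return for a sequence $\boldsymbol\theta=(\theta_0,\theta_1,\dots)$, with $s_{t+1}=F_{\theta_t}(s_t)$:

$$J(\boldsymbol\theta)=\sum_{n\ge0}\gamma^nG_n(\boldsymbol\theta),\qquad G_n(\boldsymbol\theta)=\mathbb E[r_{\theta_n}(s_n)],\qquad 0<\gamma<1. \tag{1}$$

Derivatives are Fréchet derivatives on the interior of $\Theta^{\mathbb N}$ in $\ell^\infty$. Constant sequences give the usual objective $J(\mu_\theta)$.

For $1\le k\le\infty$, we call a closed loop $F$ **$k$-regular at γ** if it has a $C^\infty$-neighbourhood $\mathcal U$ such that $J$ is $C^k$ for every family in $\mathcal U$ and every task.

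### 2.2. Policy Gradient Theorems

Let $\rho^\mu=\sum_t\gamma^t\,\mathrm{Law}(s_t)$ be the unnormalised discounted state distribution, and let $Q^\mu$ be the action-value function. For differentiable transition densities, Silver et al. (2014) prove

$$\nabla_\theta J(\mu_\theta)=\mathbb E_{s\sim\rho^\mu}\big[\nabla_\theta\mu_\theta(s)\,\nabla_aQ^\mu(s,a)|_{a=\mu_\theta(s)}\big]. \tag{2}$$

Let $J_\sigma(\theta)$ be the return of the Gaussian policy $\beta=\mathcal N(\mu_\theta(s),\sigma^2I)$. Its gradient needs no transition density (Williams, 1992; Sutton et al., 1999):

$$\nabla_\theta J_\sigma(\theta)=\sigma^{-2}\,\mathbb E_{s\sim\rho^\beta,a\sim\beta}\big[\nabla_\theta\mu_\theta(s)(a-\mu_\theta(s))\,Q^\beta(s,a)\big]. \tag{3}$$

### 2.3. Structural Stability

We call $F$ invertible if it is a diffeomorphism. It is *structurally stable* if every $C^1$-nearby diffeomorphism is conjugate to it by a homeomorphism. Such systems can have chaotic attractors, several coexisting attractors and fractal basin boundaries.

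Let $E^\pm(s)$ be the set of tangent vectors $v$ with $DF^t(s)v\to0$ as $t\to\pm\infty$. We use the following theorem (Robbin, 1971; Robinson, 1976; Mañé, 1977, 1988): *a diffeomorphism of $\mathcal S$ is structurally stable if and only if*

$$T_s\mathcal S=E^+(s)+E^-(s)\quad\text{for every }s. \tag{4}$$

## 3. Gradients under Deterministic Dynamics

We begin with an informal argument that leads to the overshoot exponent. We then state the gradient theorem, the zero-variance limit and the converse. The longer proofs are in the appendices.

### 3.1. Costate Overshoot

Displacing the state at time $t$ along a vector field $X$ changes the expected reward at time $n$ at the rate

$$\int\rho_t\;X\cdot\nabla(r\circ F^{n-t})\,ds,$$

where $\rho_t$ is the state density. Both factors may oscillate rapidly, but only their shared frequencies contribute. Frequencies are transported by the backpropagation rule $\xi_t=DF(s_t)^\top\xi_{t+1}$. Since $p$ and $r$ are smooth, a contributing frequency has moderate size at both time $0$ and time $n$. The gradient should therefore depend on how large such a costate can be in between.

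To make this precise, call $(s_t,\xi_t)_{t=0}^n$, with $\xi_t\in T_{s_t}\mathcal S$, an *ε-costate sequence* of length $n$ if

$$|s_{t+1}-F(s_t)|\le\varepsilon,\qquad|\xi_t-DF(s_t)^\top\xi_{t+1}|\le\varepsilon|\xi_{t+1}|. \tag{5}$$

Here $0<\varepsilon\le1$, and $DF(s)$ is regarded as a map into the ambient space. Let $K_n(\varepsilon)$ be the least constant such that every such sequence of length $n'\le n$ satisfies

$$\max_t|\xi_t|\le K_n(\varepsilon)\max(|\xi_0|,|\xi_{n'}|).$$

The **overshoot exponent** is

$$\tau=\lim_{\varepsilon\downarrow0}\tau_\varepsilon,\qquad\tau_\varepsilon=\limsup_{n\to\infty}\tfrac1n\log K_n(\varepsilon). \tag{6}$$

Put $L=1+\sup\|DF\|$, so that $0\le\tau\le\tau_\varepsilon\le\log L$. Applying (5) over long blocks gives $\tau\le\max(\lambda,0)$, where $\lambda=\lim\frac1n\log\sup\|DF^n\|$.

A *trapped costate* is a bounded, nonzero solution of (5) with $\varepsilon=0$. It must be defined either for all $t\in\mathbb Z$, or for all $t\ge t_0$ with $\xi_{t_0}=0$. The second case cannot occur if $F$ is invertible.

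**Lemma 1.** *$F$ has no trapped costate if and only if $\tau_\varepsilon=0$ for some $\varepsilon>0$. This property is $C^1$-open.*

*Proof.* Multiply a trapped costate by $(1+\varepsilon/L)^{-|t|}$. The result satisfies (5), and at each end it vanishes or decays exponentially. Hence $\tau_\varepsilon>0$ for every ε.

Conversely, suppose that $\tau_\varepsilon>0$ for every ε. Then there are ε-costate sequences, with $\varepsilon\to0$, whose maximum norm is one and whose end values tend to zero. Shift the maximum to time zero. The right ends recede to infinity, because $|\xi_t|\ge L^{-t}$ for $t\ge0$. A subsequential limit is a trapped costate.

Finally, an $(\varepsilon/2)$-costate sequence of a $C^1$-nearby map is an ε-costate sequence of $F$. This gives openness. ∎

The next duality is classical (see Mañé, 1977). We include a short proof.

**Lemma 2.** *An invertible $F$ is structurally stable if and only if it has no trapped costate.*

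*Proof.* Along an exact costate, $\langle\xi_t,DF^tv\rangle$ is constant. A bounded costate therefore annihilates $E^+$ and $E^-$, and (4) forces it to vanish.

Conversely, suppose there is no trapped costate. Fix an orbit and put $(\Delta\xi)_t=\xi_t-DF(s_t)^\top\xi_{t+1}$. Then $\|\xi\|_\infty\le C\|\Delta\xi\|_\infty$ for all finitely supported ξ. Otherwise, shifting the maxima to time zero and taking a limit would give a trapped costate.

Let $v\in T_{s_0}\mathcal S$. By the Hahn–Banach theorem, the functional $\Delta\xi\mapsto\langle\xi_0,v\rangle$ extends to $c_0$, and so is represented by a summable sequence $u$. This sequence satisfies $u_t-DFu_{t-1}=v\,\mathbf 1_{t=0}$. Hence $v=u_0-DFu_{-1}\in E^++E^-$. ∎

### 3.2. A Policy Gradient Theorem without Transition Densities

Let $Q_H^\mu$ be the action-value function truncated after time $H$. It is smooth even when $Q^\mu$ is not.

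**Theorem 1.** *Let $F$ be any smooth closed loop. For each ε there is a $C^1$-neighbourhood $\mathcal U_\varepsilon$ of $F$ with the following property. For every family in $\mathcal U_\varepsilon$, every task, every integer $k\ge1$ and every $\eta>0$, there is a $C$ such that*

$$\|D^kG_n(\boldsymbol\theta)\|\le Ce^{(k\tau_\varepsilon+\eta)n}\quad\text{for all }n\text{ and }\boldsymbol\theta. \tag{7}$$

*Consequently $F$ is $k$-regular at γ whenever $\gamma e^{k\tau}<1$. If $F$ is the closed loop of $\mu_\theta$ and $\gamma e^\tau<1$, then*

$$\nabla_\theta J(\mu_\theta)=\lim_{H\to\infty}\mathbb E_{s\sim\rho^\mu}\big[\nabla_\theta\mu_\theta(s)\,\nabla_aQ_H^\mu(s,a)|_{a=\mu_\theta(s)}\big]. \tag{8}$$

The proof is in Appendix B. The limit in (8) cannot in general be moved inside the expectation (Section 5.1).

### 3.3. The Zero-Variance Limit

**Theorem 2.** *Let τ be the overshoot exponent of the closed loop of $\mu_\theta$. If $\gamma e^\tau<1$, then*

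$$\lim_{\sigma\downarrow0}\nabla_\theta J_\sigma(\theta)=\nabla_\theta J(\mu_\theta).$$

*If $\tau=0$, there are vectors $c_1,c_2,\dots$ such that, for every $k\ge1$,*

$$\nabla_\theta J_\sigma(\theta)=\nabla_\theta J(\mu_\theta)+\sum_{j=1}^{k-1}c_j\sigma^{2j}+O(\sigma^{2k}). \tag{9}$$

The proof is in Appendix C.

### 3.4. Smooth Returns Characterise Structural Stability

Theorem 1 supplies every derivative of order less than $\log(1/\gamma)/\tau$. For each invertible closed loop with $\tau>0$, this order is sharp up to an additive constant that does not depend on γ.

**Theorem 3.** *For every invertible $F$ there is a constant $C_F$ with the following property. For every $C^\infty$-neighbourhood $\mathcal U$ of $F$ there is an $\varepsilon>0$ such that, whenever*

$$k\tau_\varepsilon>\log(1/\gamma)+C_F,$$

*some family in $\mathcal U$ and some task have a return that is not $k$ times differentiable at some sequence $\boldsymbol\theta$. In particular, $F$ is not $k$-regular at γ if $k\tau>\log(1/\gamma)+C_F$.*

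The proof is in Appendix D. Our main result combines the two bounds.

**Theorem 4 (Characterisation of Smooth Returns).** *For an invertible closed loop $F$, the following are equivalent.*

1. *$F$ is structurally stable.*
2. *$F$ is ∞-regular at every $\gamma\in(0,1)$, with one $C^1$-neighbourhood serving for all γ.*
3. *$F$ is ∞-regular at some $\gamma\in(0,1)$.*

*Proof.* Under statement 1, Lemmas 1 and 2 give $\tau_\varepsilon=0$ for some ε. By (7), every derivative of the series (1) converges uniformly for each family in $\mathcal U_\varepsilon$. This proves statement 2, which implies statement 3.

If statement 1 fails, then $\tau_\varepsilon>0$ for every ε. For any γ and any $\mathcal U$, Theorem 3 applies once $k$ is large enough. So statement 3 fails. ∎

If the plant is fully actuated, meaning that $\partial_af(s,\mu(s))$ is onto for every $s$, the implicit function theorem realises every family near $F$ by a family of policies. Theorems 3 and 4 are then statements about policies alone. Otherwise the perturbations may include changes to the plant.

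## 4. Consequences for Actor-Critic Algorithms

### 4.1. Compatible Critics

The compatibility condition of Silver et al. (2014) fits the critic to $\nabla_aQ^\mu$, which need not exist here. Their features still work when they are fitted to the values of the Gaussian behaviour policy β.

**Corollary 1.** *Suppose that $\gamma e^\tau<1$. For any bounded baseline $V$, let $w_\sigma$ minimise*

$$\mathbb E_{s\sim\rho^\beta,a\sim\beta}\Big[\big(Q^\beta(s,a)-V(s)-(a-\mu_\theta(s))^\top\nabla_\theta\mu_\theta(s)^\top w\big)^2\Big].$$

*Put $M_\sigma=\mathbb E_{\rho^\beta}[\nabla_\theta\mu_\theta\nabla_\theta\mu_\theta^\top]$. As $\sigma\downarrow0$, the expected actor update $M_\sigma w_\sigma$ converges to $\nabla_\theta J(\mu_\theta)$. If $M_0$ is invertible, then $w_\sigma$ converges to the natural gradient $M_0^{-1}\nabla_\theta J(\mu_\theta)$.*

*Proof.* By (3), the normal equations are $M_\sigma w_\sigma=\nabla_\theta J_\sigma$. Apply Theorem 2, and note that $M_\sigma\to M_0$ by dominated convergence. ∎

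### 4.2. Model-Free Estimation

**Corollary 2.** *Fix a system, task and policy with $\tau=0$, and any $\gamma<1$. For every $\eta>0$, a model-free estimator of $\nabla_\theta J(\mu_\theta)$ achieves root-mean-square error $O(N^{-1/2+\eta})$ from $N$ episodes of length $O(\log N)$.*

*Proof.* With actions $a_t=\mu_\theta(s_t)+\sigma\omega_t$, the REINFORCE estimate

$$\sigma^{-1}\sum_n\gamma^nr(s_n,a_n)\sum_{t\le n}\nabla_\theta\mu_\theta(s_t)\omega_t$$

has mean $\nabla_\theta J_\sigma$ and second moment $O(\sigma^{-2})$. Divide the episodes among noise levels $\sigma,2\sigma,\dots,k\sigma$. Combine the averages by Richardson extrapolation, using fixed weights that sum to one and cancel the sum in (9). The error is $O(\sigma^{2k}+\sigma^{-1}N^{-1/2})$. Taking $\sigma=N^{-1/(4k+2)}$ gives $O(N^{-k/(2k+1)})$. Truncation at time $\lceil\log N/\log(1/\gamma)\rceil$ adds a smaller error. ∎

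## 5. Examples

### 5.1. A Nowhere Differentiable Critic

On the circle, let $f(s,a)=2s+a$, $r=\cos s$ and $\mu_0=0$. Then

$$Q^\mu(s,a)=\cos s+\sum_{n\ge0}\gamma^{n+1}\cos\big(2^n(2s+a)\big).$$

For $\gamma\ge1/2$ this is nowhere differentiable in $a$ (Hardy, 1916), so the right side of (2) is undefined. However, costates satisfy $\xi_t=2\xi_{t+1}$, and none is trapped. Theorems 1 and 2 therefore apply for every $\gamma<1$, and to all nearby policies.

### 5.2. Typical Systems on the Circle

Kozlovski et al. (2007) prove that hyperbolic maps are $C^\infty$-dense among smooth maps of the circle. For such a map, every point either converges to a hyperbolic attracting periodic orbit or lies in an invariant set on which $|(F^n)'|\ge c\,b^n$, with $c>0$ and $b>1$.

These maps have no trapped costate. In the first case, a nonzero costate is unbounded forwards in time. In the second, all earlier states lie in the expanding set too, so the costate never vanishes and grows exponentially backwards. By Lemma 1 and Theorem 1, *an open and dense set of smooth closed loops on the circle is ∞-regular at every discount factor*. Critical points are allowed.

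In any dimension, every diffeomorphism is a uniform limit of smooth structurally stable ones (Shub, 1972). Every invertible closed loop is therefore a uniform limit of closed loops that are ∞-regular at every γ.

### 5.3. Failure of the First Derivative

The threshold $\gamma e^\tau<1$ cannot be improved in general, even for a stationary parameter. Take a circle containing $[-1,1]$ and a disjoint arc $I$ that supports $p$. Let $F_\theta$ map the circle into $[-1,1]$, with $F_\theta=\theta$ on $I$. On $[-1,1]$, let it be a fixed odd map with slope in $[0,2]$, equal to $2s$ near zero. Let the reward be independent of θ, with $r(s)=s$ on $[-1,1]$.

Here $\tau\le\lambda=\log2$, so the gradient exists for $\gamma<1/2$. For small $\theta>0$, all rewards after the first step are nonnegative, and they reach a fixed size after $\log_2(1/\theta)+O(1)$ steps. Hence $J(\theta)-J(0)\ge c\,\theta^{\log_2(1/\gamma)}$. There is no gradient at zero when $\gamma>1/2$.

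## 6. Discussion and Related Work

Cai et al. (2018) prove that the gradient exists for deterministic transitions when γ is small relative to a bound on the Jacobian. Wang et al. (2023) relate the Hölder exponent of the return from a fixed start state to the Lyapunov exponent. Parmas et al. (2018) document the explosion of pathwise gradients under chaos. Montenegro et al. (2024) compare stochastic and deterministic returns under Lipschitz assumptions, while Na and Lee (2026) avoid a non-smooth critic by Gaussian smoothing. Our results concern the unsmoothed return, and allow $\gamma e^\lambda>1$.

The closest positive results come from linear response theory (Ruelle, 1997; Dolgopyat, 2004; Baladi, 2014). For expanding and Anosov maps, smoothness in a stationary parameter already follows from the perturbation theory of transfer operators (Gouëzel and Liverani, 2006), and we do not claim that case as new. Meddane (2021) constructs anisotropic spaces for Axiom A flows with strong transversality. Ruelle (2011) studies tangencies as a source of singular response. Theorem 1 differs in giving a bound for every smooth map, including maps with critical points or neutral directions.

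Our decomposition into frequency cells, with integration by parts between unlinked cells, is adapted from Baladi and Tsujii (2007). The use of escape in the cotangent bundle follows Faure et al. (2008). Structural stability has previously been characterised through individual orbits, by time-dependent stability (Franks, 1974) and by Lipschitz shadowing (Pilyugin and Tikhomirov, 2010). Theorem 4 characterises it through expected rewards. The additional difficulty is that different orbits may cancel in the expectation, and Appendix D overcomes this by steering. We know of no earlier characterisation of this kind.

The results have limits. They assume smoothness, which excludes hard contacts, and they do not cover the average reward. The constants are not explicit. The converse uses time-varying parameters, and the derivative that fails need not be the first. We do not claim the equivalence for stationary perturbations alone.

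## 7. Conclusion

For smooth deterministic systems with a smooth start density, the deterministic policy gradient exists whenever the discount outweighs costate overshoot. It is then the limit of Gaussian policy gradients, and a compatible critic recovers it. For invertible closed loops, smoothness of the return under all small time-varying perturbations is equivalent to structural stability.

## Appendix A. Frequency Cells

Unmarked norms of functions are supremum norms. Fix finitely many volume-preserving charts. Fix open sets $O_\nu$ that cover $\mathcal S$, each with compact closure in its chart. We identify covectors with tangent vectors by the metric. A *phase point* is a pair $z=(s,\xi)$ with $\xi\neq0$, and we use the distance

$$|s-s'|+\Big|\frac{\xi}{|\xi|}-\frac{\xi'}{|\xi'|}\Big|+\Big|\log\frac{|\xi|}{|\xi'|}\Big|.$$

Choose a small mesh $h$ and a base frequency $\Lambda_*\ge1$.

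*Position cutoffs.* Take a maximal $h$-separated subset of $\mathcal S$, and a partition of unity $\{\chi\}$ subordinate to the balls of radius $2h$ about its points. For each χ choose $0\le\tilde\chi\le1$, equal to one near $\operatorname{supp}\chi$ and supported in the ball of radius $3h$. Assign this ball to any $O_\nu$ that contains it.

*Frequency cutoffs.* Fix a smooth $\alpha_0$ on $\mathbb R^d$, equal to one on $|\xi|\le1$ and supported in $|\xi|\le2$. Fix a bump ψ whose integer translates sum to one, and a bump $\tilde\psi$ equal to one on its support. At level $i=0$, use $\alpha=\alpha_0$ and $\tilde\alpha=\alpha_0(\cdot/2)$. At each level $i\ge1$, use

$$\alpha(\xi)=(\alpha_0(\xi)-\alpha_0(2\xi))\,\psi(\xi/h-l),\qquad\tilde\alpha(\xi)=\tilde\psi(\xi/h-l),\qquad l\in\mathbb Z^d.$$

A *cell* is a triple $c=(\chi,\alpha,i)$ with χ and α nonzero. It is *high* if $i\ge1$, and *low* otherwise. Put $\Lambda_c=2^i\Lambda_*$. Using Fourier multipliers in the assigned chart, define

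$$R_cv=\alpha(D/\Lambda_c)(\chi v),\qquad E_cg=\tilde\chi\,\tilde\alpha(D/\Lambda_c)g,\qquad\Gamma_c=\operatorname{supp}\tilde\chi\times\Lambda_c\operatorname{supp}\tilde\alpha.$$

The construction has three properties.

**(P1)** For smooth $v$, the sum $\sum_cE_cR_cv$ converges to $v$ in $C^\infty$. Also $\|R_c\|,\|E_c\|\le\sqrt B$ for a constant $B\ge1$ independent of $h$, $\Lambda_*$ and $c$. This holds because translating or dilating a multiplier preserves the $L^1$ norm of its kernel.

**(P2)** There is a constant κ such that $|\xi|\le\kappa\Lambda_c$ on $\Gamma_c$. For high cells, $|\xi|\ge\Lambda_c/\kappa$ on $\Gamma_c$, and $\Gamma_c$ has diameter $O(h)$. High cells cover all phase points with $|\xi|>\kappa\Lambda_*$, and $O(1)$ of them meet any ball of radius $O(h)$. These constants do not depend on $h$. Each level has at most $A_h<\infty$ cells.

**(P3)** For smooth $p$ and $r$, and every $M$, we have $\|R_cr\|\le C2^{-Mi}$ and $|\int p\,E_cg|\le C2^{-Mi}\|g\|$.

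Consider an operator $Tv=w\cdot(Pv)\circ\Phi$, where $w$ is a function, Φ is a map and $P$ is a differential operator. Given $0<\delta\le1$, call $(c,c')$ **linked** if there are $x\in\operatorname{supp}w$, $(x,\xi)\in\Gamma_c$ and $(\Phi(x),\xi')\in\Gamma_{c'}$ such that

$$|\xi-D\Phi(x)^\top\xi'|\le\delta\Lambda_{c'}. \tag{10}$$

**Lemma 3.** *Fix $h$, δ, $P$ and $M$, and let $w$ and Φ range over bounded subsets of $C^\infty$. If $(c,c')$ is not linked, then*

$$\|R_cTE_{c'}\|\le C\max(\Lambda_c,\Lambda_{c'})^{-M},$$

*where $C$ does not depend on $\Lambda_*$, $c$ or $c'$.*

*Proof.* Put $\Lambda=\max(\Lambda_c,\Lambda_{c'})$. The kernel of the operator is

$$(2\pi)^{-2d}\iint e^{\mathrm i(y\cdot\xi-y'\cdot\xi')}\alpha(\xi/\Lambda_c)\,\tilde\alpha'(\xi'/\Lambda_{c'})\int e^{\mathrm i(\Phi(x)\cdot\xi'-x\cdot\xi)}g(x,\xi')\,dx\,d\xi\,d\xi'.$$

Here $g$ is a polynomial in $\xi'$. Its coefficients are smooth, and are supported where $x\in\operatorname{supp}\chi\cap\operatorname{supp}w$ and $\Phi(x)\in\operatorname{supp}\tilde\chi'$.

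On this set the $x$-gradient of the phase is at least a constant times Λ. When $\Lambda_c/\Lambda_{c'}$ is large this follows from (P2), and otherwise from the failure of (10). All $x$-derivatives of the phase are $O(\Lambda)$. Repeated integration by parts (Hörmander, 1983, Theorem 7.7.1) bounds the inner integral, and each of its $\xi'$-derivatives, by any negative power of Λ. Integrating by parts $d+1$ times in $\xi'$ then bounds the kernel by $C\Lambda^{-M}(1+|y'|)^{-d-1}$. This is integrable in $y'$. ∎

## Appendix B. Proof of Theorem 1

We first show that a small error at the end of a block can be spread over its steps, even at critical points.

**Lemma 4.** *Let $A_0,\dots,A_{N-1}$ be composable linear maps between $d$-dimensional Euclidean spaces. Suppose that*

$$|\xi-A_0\cdots A_{N-1}\xi'|\le(h/2)^N|\xi'|.$$

*Then there are vectors $\xi_0=\xi,\xi_1,\dots,\xi_N=\xi'$ with $|\xi_t-A_t\xi_{t+1}|\le h|\xi_{t+1}|$.*

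*Proof.* Working backwards from $\xi'$, the first step reaches a ball of radius $h|\xi'|$. It suffices to show that one step from the ball of radius ϱ about $v$ reaches every $Av+e$ with $|e|\le h\varrho/2$.

If $|v|\ge\varrho/2$, start from $v$. Otherwise take a singular value decomposition $A=U\Sigma W^\top$, and put $A'=A+hUW^\top$. Start from $v'=A'^{-1}(Av+e)$. Since $\|A'^{-1}\|\le1/h$, we have $|v'-v|\le|v|+|e|/h\le\varrho$. Finally, $|Av+e-Av'|=h|v'|$. ∎

**Step 1: expansion over paths.** Take $h$ to be a sufficiently small multiple of ε. Let $\mathcal U_\varepsilon$ be the $C^1$-ball of radius $h$ about $F$. Fix a block length $N$, and put $\delta=(h/2)^N/\kappa$.

Divide the first $n\ge1$ steps into $q=\lceil n/N\rceil$ blocks of length at most $N$, with composite maps $\Phi_1,\dots,\Phi_q$. A mixed partial derivative of $G_n$ of order $k$ has the form

$$\int p\;T_1\cdots T_q\,\tilde r.$$

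Here $\tilde r$ is a parameter derivative of $r_{\theta_n}$, and $T_b$ is a parameter derivative of $v\mapsto v\circ\Phi_b$ of order $k_b$, with $\sum k_b\le k$. By the chain rule, $T_b$ is a finite sum of the operators in Lemma 3, with $P$ of order at most $k_b$.

Insert $\sum_cE_cR_c$ at each block boundary. This gives a sum over paths $(c_0,\dots,c_q)$ of cells, with levels $i_0,\dots,i_q$. Put $\pi_b=1$ if $(c_{b-1},c_b)$ is linked by $\Phi_b$ (with $w=1$), and $\pi_b=2^{-\max(i_{b-1},i_b)}$ otherwise. By (P1) and Lemma 3, we can choose $\Lambda_*$ so large that

$$\|R_{c_{b-1}}T_bE_{c_b}\|\le B\pi_b^{k+2}\quad\text{when }k_b=0.$$

At most $k$ blocks have $k_b>0$, and for them the bound is $C2^{k_bi_b}\pi_b^{k+2}$. By (P3), a path with largest level $i_*$ therefore contributes at most

$$CB^q\,2^{ki_*}\,\Pi^{k+2},\qquad\Pi=2^{-i_0-i_q}\prod_b\pi_b. \tag{11}$$

Constants $C$ may depend on $N$, $h$, $k$, the family and the task, but not on $n$ or $\boldsymbol\theta$. By (10) and (P2), a linked pair satisfies

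$$i_{b-1}\le i_b+C_1N, \tag{12}$$

where $C_1$ depends only on $L$ and κ.

**Step 2: the highest frequency.** We claim that

$$2^{i_*}\Pi\le CK_n(\varepsilon). \tag{13}$$

Assume $i_*>0$. Around an index of level $i_*$, take the maximal interval $[b_-,b_+]$ such that, for every $b_-<b\le b_+$, the cell $c_b$ is high and $(c_{b-1},c_b)$ is linked.

For each of these blocks, (10) and Lemma 4 give costates along a true trajectory of the block. They have relative errors at most $h$, and their ends lie in $\Gamma_{c_{b-1}}$ and $\Gamma_{c_b}$. At an interior junction, the two phase points lie in one high cell, so they are $O(h)$ apart. Keep the one that begins the later block. Each $F_{\theta_t}$ is $h$-close to $F$ in $C^1$, so the concatenation satisfies (5) with error $O(h)\le\varepsilon$. The implied constant does not depend on $N$. Hence

$$2^{i_*}\le\kappa^2K_n(\varepsilon)\max(2^{i_{b_-}},2^{i_{b_+}}).$$

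At the left end, either $b_-=0$, or $c_{b_-}$ is low, or the preceding pair is unlinked. In each case $2^{i_{b_-}}\Pi\le1$.

At the right end, either $b_+=q$, or the next pair is unlinked, or it is linked and $c_{b_++1}$ is low. Using (12) in the last case, we get $2^{i_{b_+}}\Pi\le2^{C_1N}$. This proves (13).

**Step 3: summation.** By (11) and (13), the derivative is at most $CB^qK_n(\varepsilon)^k\sum_{\text{paths}}\Pi^2$. For fixed $c_b$, separating linked from unlinked cells and using (12) gives

$$\sum_{c_{b-1}}2^{i_{b-1}/N}\pi_b^2\le A_h\sum_{i\le i_b+C_1N}2^{i/N}+A_h\sum_{i\ge0}2^{-i}\le C_2A_hN\,2^{i_b/N},$$

where $C_2$ does not depend on $N$. Bound $2^{-2i_0}$ by $2^{i_0/N}$, and sum over $c_0,c_1,\dots$ in turn. The factor $2^{-2i_q}$ makes the last sum converge. Every mixed partial derivative of order $k$ is therefore at most

$$C\,(BC_2A_hN)^{n/N}K_n(\varepsilon)^k.$$

Choose $N$ so that $(BC_2A_hN)^{1/N}\le e^{\eta/2}$. There are $O((n+1)^k)$ mixed partial derivatives, and (7) follows.

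If $\gamma e^{k\tau}<1$, choose ε and η with $\gamma e^{k\tau_\varepsilon+\eta}<1$. The series (1) and its first $k$ derivatives then converge uniformly.

Finally, the expectation in (8) equals $\sum_t\sum_{n=t}^{t+H}\gamma^n\partial_{\theta_t}G_n$. By (7), the full double series converges absolutely. Its sum is $\nabla_\theta J(\mu_\theta)$. ∎

## Appendix C. Proof of Theorem 2

Append an action offset to the parameter, so that the action is $\mu_\theta(s)+b$. Theorem 1 applies to this family in some ball of radius ϱ about $(\theta,0)$. For independent standard Gaussian vectors $\omega_t$, put

$$g_n(\sigma,\omega)=\nabla_\theta G_n\big((\theta,\sigma\omega_t)_t\big).$$

The chain rule gives $|g_n|\le C^{n+1}$ for all offsets. The likelihood-ratio formula gives $|\mathbb Eg_n|\le C\sqrt{n+1}/\sigma$, locally uniformly in θ. Hence $\nabla_\theta J_\sigma=\sum_n\gamma^n\mathbb Eg_n$.

Call a term negligible if it is $O(\sigma^M)$ for every $M$. Let $H=\lceil1/\sigma\rceil$. By the second bound, the sum over $n>H$ is negligible.

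Let $\mathcal E$ be the event that $|\sigma\omega_t|\le\varrho/2$ for all $t\le H$. Its complement has probability at most $CHe^{-c/\sigma^2}$. By the first bound, its contribution to the terms $n\le H$ is negligible. What remains is

$$\sum_{n\le H}\gamma^n\,\mathbb E[g_n\mathbf 1_{\mathcal E}]. \tag{14}$$

On $\mathcal E$, the estimate (7) bounds $\gamma^n|g_n|$ by a summable sequence independent of σ. By dominated convergence, (14) tends to $\sum_n\gamma^ng_n(0,\omega)=\nabla_\theta J(\mu_\theta)$.

Now let $\tau=0$. Choose ϱ so that $\gamma^n\|D^jG_n\|$ decays exponentially for all $j\le2k+1$. On $\mathcal E$, expand $g_n$ in σ to degree $2k-1$. The remainder is at most

$$\sigma^{2k}\sup\|D^{2k+1}G_n\|\,\max_{t\le n}|\omega_t|^{2k},$$

which contributes $O(\sigma^{2k})$ to (14).

The coefficient of $\sigma^j$ is a homogeneous polynomial of degree $j$ in ω. For these terms, removing $\mathbf 1_{\mathcal E}$ and restoring the indices $n>H$ changes the sum negligibly. Odd degrees have mean zero, which gives (9). ∎

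## Appendix D. Proof of Theorem 3

We steer an oscillation of the state density forwards along an overshooting costate. We also steer an oscillation of the value function backwards along it. The two meet at the peak, where they force a large derivative of the return.

**Step 1: steering maps.** A diffeomorphism acts on phase points by $\hat\Phi(s,\xi)=(\Phi(s),D\Phi(s)^{-\top}\xi)$. In each chart, take the maps

$$x\mapsto x+\phi_\nu(x)\big((A-I)x+b\big),$$

where $\phi_\nu$ is a fixed cutoff equal to one near $\overline{O_\nu}$. Let $\Psi_\zeta$ be their composition over all charts, where ζ lists the parameters $(A-I,b)$.

Choose a small ϱ such that $\Psi_\zeta\circ F$ is a diffeomorphism in the interior of $\mathcal U$ for $|\zeta|\le2\varrho$. Any two phase points within distance $c\varrho$ are related by some $\hat\Psi_\zeta$ with $|\zeta|\le\varrho$. Indeed, in a common chart, a rank-one matrix $A-I$ matches the covectors, and $b$ then matches the positions.

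Take $\varepsilon=h$ to be a sufficiently small multiple of ϱ, and use cells with $\Lambda_*=1$ and $\delta=h$. Implied constants in $O(h)$ depend only on $F$ and the fixed atlas.

Let Φ be $\Psi_\zeta\circ F$ or its inverse. Suppose that $v=w\cdot v'\circ\Phi$, where $w$ is one or the Jacobian of Φ. Let $c$ be a cell of sufficiently high level, and let $z\in\Gamma_c$. Since Φ is invertible, every cell $c'$ linked to $c$ lies within $O(h)$ of $\hat\Phi z$. By (P2), there are $O(1)$ such cells. Expanding $v'$ by (P1) and applying Lemma 3 gives, for every $M$,

$$\|R_cv\|\le C_3\max_{c'\text{ within }O(h)\text{ of }\hat\Phi z}\|R_{c'}v'\|+C_{M,h}\Lambda_c^{-M}\|v'\|. \tag{15}$$

Here $C_3\ge1$ depends only on $F$. Put

$$C_0=\log C_3+d(1+\log L)+1,\qquad C_F=2C_0+2+2\log L.$$

**Step 2: targets and the family.** Suppose that $k\tau_\varepsilon>\log(1/\gamma)+C_F$. Then $k>2$. Choose $0<\tau'<\tau_\varepsilon$ satisfying the same inequality.

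For infinitely many $n$, there is an ε-costate sequence of length at most $n$ whose maximum exceeds both end values by a factor $e^{\tau'n}$. Moving outwards from the peak, cut it on each side at the first index where the norm has fallen by this factor. Write the result as $z_0,\dots,z_{n'}$, with its peak at $j$. Since $F$ is invertible, $z_{t+1}$ is within $O(h)$ of $\hat Fz_t$, and consecutive norms are comparable.

Pass to a subsequence along which the peak states converge. Assign all position cutoffs near the limit point to one chart.

Fix an integer $M_0>C_0/\tau'$. List the vector fields $(\partial_e^l\chi)\,e$, where χ is one of these cutoffs, $e$ is a coordinate direction and $0\le l<M_0$. Let $\mathcal X_u$ be the time-one flow of their linear combination with coefficients $u$. Our family is

$$F_\theta=\mathcal X_{u'}\circ\Psi_\zeta\circ\mathcal X_u\circ F,\qquad\theta=(u',\zeta,u),\quad|\theta|\le2\varrho.$$

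We rescale $u$ and $u'$ so that the family lies in $\mathcal U$. Let $\Theta'$ be the ball $|\theta|\le\varrho$. We use rewards that depend only on the state.

**Step 3: a uniform bound.** Suppose, for a contradiction, that $J$ is $k$ times differentiable at every point of $\Theta'^{\mathbb N}$, for every task. Let $\mathcal D(\boldsymbol\theta,p,r)$ be the supremum over $t$ of the absolute values of the order-$k$ partial derivatives of $J$ in $\theta_t$. It is finite for every task. By linearity it is also finite for every signed smooth $p$.

Each of these derivatives equals $\gamma^{t+1}\int(\partial^k_{\theta_t}\rho_{t+1})V_{t+1}$, where $V_{t+1}$ is the value function from time $t+1$. It is therefore continuous on $\Theta'^{\mathbb N}\times C^\infty\times C^\infty$, with the product topology. This space is completely metrisable. By Baire's theorem, $\mathcal D$ is bounded on some nonempty open set.

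Such a set contains all continuations of some finite prefix of parameters. Since $J$ is bilinear in $(p,r)$, there are $C$ and $Q\ge1$ such that

$$\mathcal D(\boldsymbol\theta,p,r)\le C\|p\|_{C^Q}\|r\|_{C^Q} \tag{16}$$

for all these continuations. The prefix acts on densities as an isomorphism of $C^Q$. Shifting time therefore gives (16), with a new $C$, for every $\boldsymbol\theta\in\Theta'^{\mathbb N}$.

**Step 4: steering the density.** Scale the targets so that the peak norm is $\Lambda=e^{(\tau'+1/Q)n}$. The end norms are then comparable to $e^{n/Q}$, and all norms are at least a constant times $e^{n/Q}$.

Given a cell $c$ of high level, pick $\xi_*$ with $\alpha(\xi_*)\ne0$. Applying $R_c$ to $\tilde\chi e^{\mathrm i\Lambda_c\xi_*\cdot x}$ gives $\alpha(\xi_*)\chi e^{\mathrm i\Lambda_c\xi_*\cdot x}+o(1)$ as the level grows. Hence the real or imaginary part $v_c$ of this wave packet satisfies

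$$\|v_c\|\le1,\qquad\|R_cv_c\|\ge c_h>0,\qquad\|v_c\|_{C^Q}\le C\Lambda_c^Q.$$

Let $p=v_{c_0}$, where $z_0\in\Gamma_{c_0}$. Suppose that $c_t$ lies within $O(h)$ of $z_t$. Choose $\theta_t=(0,\zeta,0)$ so that $\hat F_{\theta_t}$ maps a point of $\Gamma_{c_t}$ exactly to $z_{t+1}$. Apply (15) to

$$\rho_t=|\det DF_{\theta_t}|\;\rho_{t+1}\circ F_{\theta_t},$$

and let $c_{t+1}$ attain the maximum. Each step aims exactly at its target, so the distance $O(h)$ does not accumulate.

Continue to time $j-1$, and then apply (15) once with $\Phi=F$. Let ρ be the image of $\rho_{j-1}$ under $F$. We have $\|\rho_t\|\le C^n$, and all the frequencies are exponentially large. The error terms in (15) are therefore smaller than any exponential in $n$. We obtain a cell $c=(\chi,\alpha,i)$ within $O(h)$ of $z_j$ such that $\|R_c\rho\|\ge\frac12c_hC_3^{-n}$.

Fourier inversion costs at most a factor $C\Lambda^d\le Ce^{d(1+\log L)n}$. So for large $n$ there is a frequency ξ in this cell with

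$$|\widehat{\chi\rho}(\xi)|\ge e^{-C_0n}. \tag{17}$$

**Step 5: steering the value function.** Choose a cell $c''$ containing $\hat Fz_{n'}$. Put $v=v_{c''}$ and $r=v-\gamma\,v\circ F$. Set $\theta_t=0$ for $t>n'$, so that $V_{n'+1}=v$. Note that $\|p\|_{C^Q}\|r\|_{C^Q}\le Ce^{2n}$.

We compare two sequences that differ only at time $n'$. One uses $F$. The other uses $\Psi\circ F$, where Ψ translates by half a wavelength of $v$. For large $n$ we have $R_{c''}(v\circ\Psi-v)=-2R_{c''}v$. Define

$$W_{n'}=(v\circ\Psi-v)\circ F,\qquad W_t=W_{t+1}\circ F_{\theta_t}.$$

Apply (15) once with $\Phi=F^{-1}$. Then repeat Step 4 backwards, using the inverse maps, to choose $\theta_{n'-1},\dots,\theta_j$. Write $W=W_j$, so that $\|W\|\le2$. We obtain a cutoff $\chi'$ and a frequency $\xi'$, in a cell within $O(h)$ of $z_j$, such that $|\widehat{\chi'W}(\xi')|\ge e^{-C_0n}$.

Choose a coordinate direction $e$ for which $|\xi'_e|$ and $|\xi_e|$ are both comparable to Λ. Put $\tilde W_l=(\partial_e^l\chi')\,\partial_eW$. Repeated integration by parts gives

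$$\widehat{\chi'W}(\xi')=\sum_{l<M_0}(\mathrm i\xi'_e)^{-l-1}\,\widehat{\tilde W_l}(\xi')+O(\Lambda^{-M_0}).$$

Since $M_0\tau'>C_0$, for large $n$ there is an $l<M_0$ with

$$|\widehat{\tilde W_l}(\xi')|\ge e^{-C_0n}. \tag{18}$$

**Step 6: the meeting point.** Only $\theta_{j-1}=(u',\zeta,u)$ remains free. The difference between the two returns is

$$\gamma^{n'+1}\int\rho\cdot W\circ\mathcal X_{u'}\circ\Psi_\zeta\circ\mathcal X_u\;ds.$$

Let $\Psi_\zeta$ act as $x\mapsto Ax+b$ in the common chart, where $A^\top\xi'=\xi$ and $\|A-I\|=O(h)$. At $u=u'=0$, differentiate once in $u$ along $\chi e$, and once in $u'$ along $(\partial_e^l\chi')e$. The chart preserves volume, so integration by parts gives a fixed nonzero multiple of $\gamma^{n'+1}Z(b)$, where

$$Z(b)=\int\partial_e(\chi\rho)(x)\;\tilde W_l(Ax+b)\,dx.$$

This formula defines $Z$ on all of $\mathbb R^d$. It vanishes unless $|b|=O(h)$, so its whole support corresponds to parameters in $\Theta'$. By (16), its derivatives of order $k-2$ are at most $C\gamma^{-n}e^{2n}$. Hence

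$$|\hat Z(\xi')|\le C\Lambda^{-(k-2)}\gamma^{-n}e^{2n}.$$

On the other hand, ρ is real, so (17) and (18) give

$$|\hat Z(\xi')|=|\xi_e|\;|\widehat{\chi\rho}(\xi)|\;|\widehat{\tilde W_l}(\xi')|\ge e^{-2C_0n}.$$

Since $\Lambda\ge e^{\tau'n}$, letting $n\to\infty$ yields $(k-2)\tau'\le\log(1/\gamma)+2C_0+2$. As $\tau'\le\log L$, this implies $k\tau'\le\log(1/\gamma)+C_F$, which contradicts the choice of $\tau'$. ∎
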